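# Strongly monotone Nash equilibria as solutions of strongly convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Gürkan and Pang proved that the second-stage equilibrium of a capacity game is Hölder continuous with exponent 1/2 in the capacities. We determine how far this conclusion can be strengthened. Consider a game with polyhedral constraints whose right-hand sides are affine in a vector $x$ ranging over a bounded subset of $\Re^n$. Suppose that the game is strongly monotone along its equilibria with modulus $\rho$, and that the shadow prices of $x$ are bounded by $M$. We construct one function $f$, possibly nonsmooth, such that the equilibrium minimizes $f(x,\cdot)$, the function $f(x,z)-\frac\rho2\|z\|^2$ is jointly convex, and $f$ is $C_nM$-Lipschitz in $x$. The constant depends only on $n$, and the game need not have a potential. Conversely, every such solution map is a block of the solution of a one-firm model with a strongly convex, possibly nonsmooth, cost. A family of games with $n+1$ players shows that $C_n\ge 2n$. As applications, we bound the quadratic variation of the equilibrium along martingales and approximate it by piecewise constant rules with the optimal order of polyhedral pieces.

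**Keywords** Nash equilibria · Variational inequalities · Sensitivity analysis · Inverse parametric optimization · Approximate subdifferentials

## 1 Introduction

The approximation of a two-stage game depends on how its second-stage equilibrium responds to the first-stage decisions. For competitive capacity expansion, Gürkan and Pang [9, Proposition 5] proved that this response is Hölder continuous with exponent 1/2, uniformly over the scenarios. They deduced the convergence of sampled equilibria. Their argument uses strong monotonicity and bounded multipliers, but no Lipschitz bound on marginal profits. Related sensitivity estimates under Lipschitz assumptions appear in [4,15,16].

For a strongly convex program one knows more than a modulus of continuity. The squared displacement of the solution is bounded by the gap between a convex value function and its tangent. A game has no such value function, and shadow prices of different firms need not form a gradient. One might therefore expect games to produce equilibrium maps that strongly convex programs cannot produce.

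Two earlier lines of work represent solutions by optimization. Potential games [12,14] have a common objective, but this requires symmetry of cross effects. In inverse parametric optimization, Baes, Diehl and Necoara [1] represent arbitrary continuous maps by convex programs, and Hempel, Goulart and Lygeros [10] treat piecewise affine maps. A representation of all continuous maps cannot retain both strong convexity and bounded shadow prices, since these together imply the Hölder estimate.

Our main result retains both: every equilibrium map covered by [9, Proposition 5] solves a strongly convex program with the same modulus. The bound on shadow prices increases by a factor depending only on the number $n$ of capacities. To our knowledge, no such representation was known. It has an elementary converse when nonsmooth costs are allowed, so it describes exactly the regularity that strong monotonicity and bounded shadow prices provide. Our second result is that the factor must be at least $2n$. We do not determine its optimal value.

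The proof takes the largest function satisfying the desired inequalities, as in the obstacle formulation of the convex envelope [13]. We estimate its gradient image in the manner of Alexandrov, using a divergence structure that also appears in the Legendre transform of the toric J-equation [3]. The main new step is a packing estimate for approximate subdifferentials. It is in the spirit of Dorronsoro's theorem [6] and uses covering ideas from Macbeath regions [8] and Monge–Ampère sections [2]. The doubling hypothesis of [2] is not available here.

Section 2 states the representation theorem, and Sects. 3 and 4 prove it. Section 5 gives the lower bound, and Sect. 6 returns to capacity expansion.

## 2 Equilibrium maps and solution maps

Let $\mathcal X\subset\Re^n$ be a nonempty bounded set of capacity vectors. Fix a scenario, and stack the firms' constraints as $Wq\le b-Bx$, where $q\in\Re^m$. Let $\Pi(q)=-(\nabla_{q^\nu}\pi_\nu(q))_\nu$, where the profit $\pi_\nu$ of firm $\nu$ is concave and differentiable in its own variable. An equilibrium $q(x)$ and its multiplier $\lambda(x)$ satisfy

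$$\Pi(q(x))+W^{\rm T}\lambda(x)=0,\qquad 0\le\lambda(x)\perp b-Bx-Wq(x)\ge0. \tag{1}$$

Disregarding sign, we call $B^{\rm T}\lambda(x)$ the vector of *shadow prices*. Strong monotonicity along the equilibria means that, for some $\rho>0$ and all $x,y\in\mathcal X$,

$$(q(x)-q(y))^{\rm T}\big(\Pi(q(x))-\Pi(q(y))\big)\ge\rho\|q(x)-q(y)\|^2. \tag{2}$$

Proposition 5 of [9] assumes (2), and its proof produces bounded multipliers. Both bounds are uniform over the scenarios.

**Definition** A map $q:\mathcal X\to\Re^m$ is *$(\rho,M)$-dominated* if there is a map $T:\mathcal X\to\Re^n$, with values in a ball of radius $M$, such that

$$\rho\|q(x)-q(y)\|^2\le (T(x)-T(y))^{\rm T}(x-y)\qquad\forall x,y\in\mathcal X. \tag{3}$$

It is *$(\rho,M)$-optimal* if there is a function $f:\Re^n\times\Re^m\to\Re$ such that

- $f(x,z)-\frac\rho2\|z\|^2$ is jointly convex;
- $f(\cdot,z)$ is $M$-Lipschitz for every $z$;
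- $q(x)$ minimizes $f(x,\cdot)$ for every $x\in\mathcal X$.

**Proposition 1** (a) *If (1) and (2) hold and the shadow prices lie in a ball of radius $M$, then $q$ is $(\rho,M)$-dominated.*

(b) *A map $q$ is $(\rho,M)$-optimal if and only if there are numbers $w(x)$ and vectors $p(x)$ with $\|p(x)\|\le M$ such that*

$$\tfrac\rho2\|q(y)-q(x)\|^2\le w(y)-w(x)-p(x)^{\rm T}(y-x)\qquad\forall x,y\in\mathcal X. \tag{4}$$

*In this case $q$ is $(\rho,M)$-dominated.*

*Proof* Let $s(x)$ be the slack in (1). The left side of (2) equals

$$(\lambda(x)-\lambda(y))^{\rm T}\big(B(x-y)+s(x)-s(y)\big).$$

By complementarity, the slack terms make a nonpositive contribution. This gives (3) with $T=B^{\rm T}\lambda$.

If $q$ is optimal, then $w(x)=\min_zf(x,z)$ is convex and $M$-Lipschitz. For $p(x)\in\partial w(x)$ we have $(p(x),0)\in\partial f(x,q(x))$, and convexity of $f-\frac\rho2\|z\|^2$ gives (4). Conversely, (4) makes $w$ and $q$ bounded, and we can set

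$$f(y,z)=\sup_{x\in\mathcal X}\Big\{w(x)+p(x)^{\rm T}(y-x)+\tfrac\rho2\|z-q(x)\|^2\Big\}.$$

This function has the first two required properties. For $y\in\mathcal X$, it satisfies $f(y,z)\ge w(y)=f(y,q(y))$. Finally, adding (4) to the inequality with $x$ and $y$ exchanged gives (3). □

Our main result reverses the last implication.

**Theorem 1** *For every $n$ there is a finite constant $C_n$ such that every $(\rho,M)$-dominated map on a bounded subset of $\Re^n$ is $(\rho,C_nM)$-optimal. The constant is independent of the set, of $m$, and of $\rho$ and $M$.*

*Remark 1* If $q$ is $(\rho,M)$-optimal, then $(x,q(x))$ solves the one-firm problem

$$\text{minimize } f(y,z)+\tfrac\rho2\|y\|^2\quad\text{subject to } y=x.$$

This problem has polyhedral constraints, a $\rho$-strongly convex cost, and bounded shadow prices $p(x)+\rho x$. Thus every map allowed by the conclusion of Theorem 1 occurs as a block of a second-stage solution, if nonsmooth costs are admitted. By mollifying $f$, it is also a uniform limit of such blocks with smooth costs and uniform constants.

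Even when $T$ is a gradient, its potential need not give (4).

*Example 1* On $[\delta,1]$, the maps $q(x)=\log x$ and $T(x)=-1/x$ satisfy (3) with $\rho=1$. For the potential $w=-\log x$, the right side of (4) at $(x,y)=(1,\delta)$ is less than $\log(1/\delta)$. The left side is $\frac12\log^2(1/\delta)$. No fixed multiple of this potential works for all $\delta$. □

In this example, $q$ moves at many scales near one end of a segment. The next section shows that such behavior is rare when measured in the space of slopes.

## 3 The geometry of approximate subdifferentials

We write $\mathbb B$ for the closed unit ball and $|A|$ for Lebesgue measure, or outer measure when needed. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $n$.

Let $K\subset\Re^n$ be compact and convex with nonempty interior. A pair of continuous maps $w:K\to\Re$ and $q:K\to\Re^m$ is *admissible* if $w$ is strongly convex and

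$$w(z)+(1-t)\|q(x)-q(z)\|^2+t\|q(y)-q(z)\|^2\le(1-t)w(x)+tw(y) \tag{5}$$

whenever $x,y\in K$, $0<t<1$ and $z=(1-t)x+ty$.

Fix such a pair, set $w=+\infty$ outside $K$, and let $u$ be the conjugate of $w$. Then $X=\nabla u$ is Lipschitz, so $H=\nabla^2u$ exists almost everywhere. Put

$$Q(p)=q(X(p)),\qquad G(z,p)=w(z)+u(p)-z^{\rm T}p\ge0.$$

The function $G$ is convex in each variable, and for $z,z+v\in K$,

$$G(z+v,p')=G(z,p')+G(z+v,p)-G(z,p)-v^{\rm T}(p'-p). \tag{6}$$

Take $x=X(p)$ in (5), use $w(z)\ge w(x)+tp^{\rm T}(y-x)$, divide by $t$, and let $t\downarrow0$. This gives

$$\|q(y)-Q(p)\|^2\le G(y,p). \tag{7}$$

Hence $\|Q(p)-Q(p')\|^2\le(X(p)-X(p'))^{\rm T}(p-p')$. In particular, $Q$ is Lipschitz, and the condition

$$\|\nabla Q(p)e\|^2\le g(p)\,e^{\rm T}H(p)e\qquad\text{for almost all }p\text{ and all }e \tag{8}$$

holds with $g\equiv1$. Another choice of $g$ will be used in Sect. 4.

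### 3.1 Sections and their cores

For $z\in\operatorname{int}K$ and $\sigma>0$, the *section*

$$S(z,\sigma)=\{p:G(z,p)\le\sigma\}$$

is the $\sigma$-subdifferential of $w$ at $z$. It is a convex body. By convexity,

$$S(z,t\sigma)-p_0\subset t\,(S(z,\sigma)-p_0)\qquad(t\ge1,\ p_0\in\partial w(z)). \tag{9}$$

A *site* is a pair $I=(z,\sigma)$ whose *height* $\sigma$ is an integer power of 2. Define

$$S_I=S(z,\sigma),\qquad D_I=S_I-S_I,\qquad \|v\|_I=\sigma^{-1}\max_{e\in D_I}v^{\rm T}e.$$

Let $\mu$ be the measure on sites that equals $\sigma^{-n}|S(z,\sigma)|\,dz$ at each height $\sigma$.

We may change $x$ by an invertible affine map, with the dual change of $p$, and add an affine function to $w$. We may also replace $(w,q)$ by $(w/t,q/\sqrt t)$, where $t$ is a power of 2, dividing slopes and heights by $t$. These operations preserve admissibility, $\mu$, the site norms, (8), and ratios of volumes. By John's theorem, they allow us to *normalize* any one site so that

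$$\sigma=1,\qquad z=0,\qquad 0\in S_I,\qquad \mathbb B\subset D_I\subset\sqrt n\,\mathbb B.$$

Then $\|v\|\le\|v\|_I\le\sqrt n\|v\|$. We also have $c\le|S_I|\le C$, by the classical inclusion

$$D_I\subset(n+1)(S_I-a),\qquad a\text{ the centroid of }S_I. \tag{10}$$

**Lemma 1** *Let $I=(z,\sigma)$ and $\|v\|_I\le t\le1/4$. Then $z+v\in\operatorname{int}K$, and the following hold.*

(a) *We have $\|q(z+v)-q(z)\|^2\le t\sigma$ and, for every $p$,*

$$-t\max\{\sigma,G(z,p)\}\le G(z+v,p)-G(z,p)\le2t\max\{\sigma,G(z,p)\}.$$

(b) *We have $S(z,\sigma/2)\subset S(z+v,\sigma)\subset S(z,2\sigma)$. The norms at $(z,\sigma)$ and $(z+v,\sigma)$ differ by a factor of at most 2.*

(c) *We have $\int_{S_I}\|X(p)-z\|_I\,dp\le C|S_I|$.*

*Proof* Choose $p_0\in\partial w(z)$. By (9),

$$|v^{\rm T}(p-p_0)|\le t\max\{\sigma,G(z,p)\}.$$

Since $w$ is the conjugate of $u$,

$$G(z+v,p_0)=\sup_p\{v^{\rm T}(p-p_0)-G(z,p)\}\le t\sigma.$$

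This computation is valid for all $t\le1$, so $z+v$ is interior when $t\le1/4$. Now (a) follows from (6) and (7), and (b) follows from (a) and (9).

For (c), normalize $I$. On each chord of $S_I$, the function $G(z,\cdot)$ is convex with values in $[0,1]$, so its variation is at most 2. Its gradient is $X-z$. Integrate over the chords parallel to each coordinate axis. □

**Definition** Let $0<\varepsilon\le1/2$, $L\ge1$ and $0<\gamma\le1/4$. A site $I=(z,\sigma)$ has *type* $(\varepsilon,L,\gamma)$ if there are a *step* $h$ and a *witness* $\bar p$ such that

$$\|h\|_I\le\gamma,\qquad \|q(z+h)-q(z)\|\ge\varepsilon\sqrt\sigma,\qquad \max\{G(z,\bar p),\,G(z+Lh,\bar p)\}\le\gamma\sigma.$$

Thus $q$ moves appreciably in one step, while $w$ stays near an affine function for $L$ steps. Lemma 1(a) gives

$$\varepsilon^2\le\|h\|_I\le\gamma. \tag{11}$$

**Lemma 2** *Suppose $I=(z,\sigma)$ has type $(\varepsilon,L,\gamma)$ with $\gamma\le1/16$. Let $1\le L'\le L/2$, and suppose that $\|v_0\|_I$ and $L'\|v_1\|_I$ are at most $\varepsilon^2/36$. Then $(z+v_0,\sigma)$ has type $(\varepsilon/2,L',4\gamma)$, with step $h+v_1$ and the same witness.*

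*Proof* Put $t=\varepsilon^2/36\le\gamma/36$. By Lemma 1(b), the new step has norm at most $2(\gamma+t)\le4\gamma$. Lemma 1, applied at $z$ and $z+h$, shows that the increment of $q$ changes by at most $\sqrt{t\sigma}+\sqrt{4t\sigma}=\varepsilon\sqrt\sigma/2$.

Next, $G(z+v_0,\bar p)\le(\gamma+2t)\sigma$. The point $z+v_0+L'(h+v_1)$ is the midpoint of $z+2L'h$ and $z+2v_0+2L'v_1$. At these two points, $G(\cdot,\bar p)$ is at most $\gamma\sigma$ and $(\gamma+8t)\sigma$, respectively. Convexity completes the proof. □

For the rest of this section, fix $\varepsilon\in(0,1/2]$. We write $a\lesssim b$ if $a\le\varepsilon^{-C}b$, where $C$ depends only on $n$. Define the *core* of a site by

$$R_I=\{p:p+\eta D_I\subset S_I\},\qquad \eta=\frac{(\varepsilon^2/32)^n}{2n(n+1)}.$$

It is convex. The gradient inequality for $G(z,\cdot)$ gives

$$\|X(p)-z\|_I\le1/\eta\qquad(p\in R_I). \tag{12}$$

**Lemma 3** *If the cores of $I=(z,\sigma)$ and $I'=(z',\sigma')$ meet and $\sigma'\le\sigma$, then*

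$$D_{I'}\subset\tfrac2\eta D_I,\qquad \|\cdot\|_I\le\tfrac2\eta\|\cdot\|_{I'},\qquad\|z'-z\|_I\le3/\eta^2.$$

*Moreover, for each $p$ and each fixed height, the sites of that height whose cores contain $p$ have $\mu$-measure $\lesssim1$.*

*Proof* Let $p$ lie in both cores. The convex function $e\mapsto u(p+e)+u(p-e)-2u(p)$ is the second difference at $p$ of both $G(z,\cdot)$ and $G(z',\cdot)$.

On $\eta D_{I'}$ it is at most $2\sigma'$. For such $e$ we obtain $p\pm e\in S(z,4\sigma)$, so $e\in2D_I$ by (9). On $\eta D_I$ it is at most $2\sigma$, and hence on $(\sigma'/\sigma)\eta D_I$ it is at most $2\sigma'$. The same argument gives $(\sigma'/\sigma)\eta D_I\subset2D_{I'}$, which is the norm inequality. The bound on $z'-z$ follows from (12) for both sites.

For the last assertion, normalize one of the sites in question. All the others then satisfy $|S_{I'}|\lesssim1$ and $\|z'\|\lesssim1$. □

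The motion of $q$ forces curvature of $u$ on a substantial part of the core. To state this, put

$$\tau_I(p)=\sigma^{-1}\max_{e\in D_I}e^{\rm T}H(p)e.$$

**Lemma 4** *There is $\theta=\varepsilon^C$ such that every site $I$ of type $(\varepsilon,L,\gamma)$ has the following properties.*

(a) *For every measurable $g\ge0$ satisfying (8), $|S_I|\lesssim\int_{R_I}g$.*

(b) *The set $E_I=\{p\in R_I:\theta\le\tau_I(p)\le1/\theta\}$ satisfies $|S_I|\lesssim|E_I|$.*

*Proof* Normalize $I$. By (9) and Lemma 1, the sections $S(z,\varepsilon^2/16)$ and $S(z+h,\varepsilon^2/16)$ lie in $S_I$, and each has volume at least $(\varepsilon^2/32)^n|S_I|$. By (10), the core contains a homothetic copy of $S_I$ with ratio $1-(n+1)\eta$. Hence $|S_I\setminus R_I|\le n(n+1)\eta|S_I|$, and at least half of each small section lies in $R_I$.

By (7), any value of $Q$ on the first section differs by at least $\varepsilon/2$ from any value on the second. Integration along segments in $R_I$ therefore gives

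$$1\lesssim\int_{R_I}\int_{R_I}\|Q(p)-Q(p')\|\,dp\,dp'\le C\int_{R_I}\|\nabla Q\|.$$

On the other hand, integrating $H_{ii}$ along coordinate lines and using (12) gives $\int_{R_I}\tau_I\lesssim1$. Since $\|\nabla Q\|^2\le g\tau_I$, the Cauchy–Schwarz inequality proves (a).

Taking $g\equiv1$ gives $1\lesssim\int_{R_I}\sqrt{\tau_I}$. The contribution of $R_I\setminus E_I$ is at most $\sqrt\theta\,(|S_I|+\int_{R_I}\tau_I)$. For a suitable power $\theta$ of $\varepsilon$, this is at most half the integral. Another application of Cauchy–Schwarz proves (b). □

### 3.2 A packing estimate

In the following bound, all heights are counted together.

**Proposition 2** *For every $n$ there is $A_n>0$ with the following property. Let $(w,q)$ be admissible in $\Re^n$, let $0<\varepsilon\le1/2$ and $L\ge\varepsilon^{-A_n}$, and let $U$ be a ball. If $\mathcal B$ is the set of sites of type $(\varepsilon,L,4^{-n})$ with $S_I\subset U$, then*

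$$\int_{\mathcal B}|S_I|\,d\mu(I)\le\varepsilon^{-A_n}|U|.$$

*Proof* We use induction on $n$; the argument includes the case $n=1$. By monotone convergence, we may restrict $\mathcal B$ to finitely many heights. The integral is then finite by Lemmas 3 and 4.

For $I\in\mathcal B$, let $\mathcal N(I)$ consist of the sites $I'\in\mathcal B$ whose height is at most that of $I$ and for which $|E_I\cap E_{I'}|>0$. Applying Cauchy–Schwarz on $U$ to the function $\int_{\mathcal B}1_{E_I}\,d\mu$ gives

$$\Big(\int_{\mathcal B}|E_I|\,d\mu\Big)^2\le2|U|\int_{\mathcal B}\int_{\mathcal N(I)}|S_{I'}|\,d\mu(I')\,d\mu(I).$$

By Lemma 4(b), it suffices to prove, for a normalized site $I$, that

$$\int_{\mathcal N(I)}|S_{I'}|\,d\mu(I')\lesssim1. \tag{13}$$

Let $I'=(z',\sigma')\in\mathcal N(I)$, with step $h$ and witness $\bar p$. By Lemma 3, the point $z'$, the section $S_{I'}$ and the unit ball of $\|\cdot\|_{I'}$ all lie within distance $\lesssim1$ of the origin.

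At a point $p\in E_I\cap E_{I'}$, the inequality $\tau_I(p)\ge\theta$ gives $H_{ii}(p)\ge\theta/n^2$ for some $i$. Let $\ell$ be the length of a longest chord of $S_{I'}$ parallel to the coordinate vector $e_i$. Since $\tau_{I'}(p)\le1/\theta$,

$$\ell^2/\sigma'\le n^2/\theta^2\lesssim1. \tag{14}$$

At the cost of a factor $2n$, we consider only sites satisfying (14) with $i=n$ and $h_n\ge0$. By polarity,

$$r:=\max\{v_n:\|v\|_{I'}\le1\}=\sigma'/\ell,$$

and both $r$ and $\ell$ are $\lesssim1$. For $n\ge2$, put $L'=(\varepsilon/2)^{-A_{n-1}}$ and $\beta=\varepsilon^2/(36L')$. For $n=1$, put $\beta=\varepsilon^2/2$. We split the sites into two classes.

*Case 1: $h_n\le\beta r$.* For $n=1$ this class is empty, by (11). Let $n\ge2$, and require $L\ge2L'$. Choose $v$ with $\|v\|_{I'}\le1$ and $v_n=r$. Lemma 2, with $v_0=0$ and $v_1=-(h_n/r)v$, shows that $I'$ has type $(\varepsilon/2,L',4^{1-n})$ with a step parallel to the hyperplane $\{x_n=s\}$, where $s=z'_n$.

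The restriction of $(w,q)$ to this hyperplane is admissible. By convex duality, its gap function is $\min_{p_n}G((y,s),p)$, and the minimum is attained because the hyperplane meets $\operatorname{int}K$. Its section $\widetilde S$ at $I'$ is therefore the projection of $S_{I'}$ along $e_n$. Its norm is the restriction of $\|\cdot\|_{I'}$. Projecting the witness shows that the restricted site also has type $(\varepsilon/2,L',4^{1-n})$.

Since $|S_{I'}|\le\ell|\widetilde S|$, inequality (14) gives

$$\sigma'^{-n}|S_{I'}|^2\lesssim\sigma'^{-(n-1)}|\widetilde S|^2.$$

The right side is the density of the integral in the induction hypothesis. All the sections $\widetilde S$ lie in a ball of radius $\lesssim1$, and $|s|\lesssim1$. Applying that hypothesis for each $s$ and integrating in $s$ bounds the contribution of this class to (13).

*Case 2: $h_n>\beta r$.* Choose a power of two $N$ with $24/(\eta\beta)\le N<48/(\eta\beta)$, and require $L\ge36N/(\eta\beta)$. Let $d=d(I')$ be the power of 2 in $(\eta\ell/4,\eta\ell/2]$.

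For $p\in R_{I'}$, consider the convex function $\varphi(t)=G(z',p+te_n)$. Its derivative is $X_n(p+te_n)-z'_n$. Since $0\le\varphi\le\sigma'$ on $[-\eta\ell,\eta\ell]$,

$$|\varphi'(t)|\le2r/\eta\qquad(0\le t\le d). \tag{15}$$

Both $p$ and $\bar p$ lie in $S_{I'}$, so $h^{\rm T}(p-\bar p)\ge-\sigma'$. Identity (6), with $v=Lh$, gives $\varphi(t)\ge L(t\beta r-\sigma')-\sigma'$ for $t\ge0$. As $Nd\ge6\ell/\beta$,

$$\varphi'(Nd)\ge\frac{\varphi(Nd)-\varphi(0)}{Nd}\ge\frac{L\beta r}2\ge\frac{(16N+2)r}\eta. \tag{16}$$

We count these changes of slope using concavity of the square root. Choose $\Lambda\lesssim1$ so that, for all sites in this class,

$$Nd\le\Lambda,\qquad |z'_n|+(16N+2)r/\eta\le\Lambda,\qquad R_{I'}+[0,Nd]e_n\subset[-\Lambda,\Lambda]^n.$$

Let $[\,\cdot\,]$ denote truncation to $[-\Lambda,\Lambda]$. On the strip $[-\Lambda,\Lambda]^{n-1}\times\Re$, define

$$F(p)=\big[X_n(p_1,\dots,p_{n-1},[p_n])\big],\qquad m_d(p)=\frac{F(p+de_n)-F(p)}d\ge0.$$

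For $d\le\Lambda$, the restriction of $m_d$ to a line parallel to $e_n$ has integral at most $2\Lambda$ and support of length at most $3\Lambda$. Thus $V(d):=\int\sqrt{m_d}\lesssim1$, where the integral is over the strip.

The number $m_{Nd}(p)$ is the mean of $m_d(p+jde_n)$ over $0\le j<N$. Consequently,

$$\Delta_d(p):=\sqrt{m_{Nd}(p)}-\frac1N\sum_{j=0}^{N-1}\sqrt{m_d(p+jde_n)}\ge0,$$

and $\int\Delta_d=V(Nd)-V(d)$. Summing over powers of two $d$ with $Nd\le\Lambda$, the terms telescope:

$$\sum_d\int\Delta_d\le(\log_2N)\sup_{d\le\Lambda}V(d)\lesssim1. \tag{17}$$

Now let $p\in R_{I'}$ and $d=d(I')$. By (15) and (16),

$$m_d(p)\le\frac{4r}{\eta d},\qquad m_{Nd}(p)\ge\frac{16r}{\eta d}\ge\frac{4\sigma'}{d^2}.$$

Keeping only the term $j=0$ in the following identity, we obtain

$$\Delta_d(p)=\frac{\sum_j\big(\sqrt{m_{Nd}(p)}-\sqrt{m_d(p+jde_n)}\big)^2}{2N\sqrt{m_{Nd}(p)}}\ge\frac{\sqrt{m_{Nd}(p)}}{8N}\ge\frac{\sqrt{\sigma'}}{4Nd}.$$

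Fix $p$ and $d$, and consider the sites of this class with $p\in R_{I'}$ and $d(I')=d$. Each has $1\lesssim\sqrt{\sigma'}/d$, by (14). At each height they have $\mu$-measure $\lesssim1$, by Lemma 3. Their total measure is therefore

$$\lesssim\sum_{\sigma':\ \sqrt{\sigma'}\le4Nd\Delta_d(p)}\frac{\sqrt{\sigma'}}d\lesssim\Delta_d(p),$$

since the heights are powers of 2. Integrate in $p$, sum over $d$, and use (17) and $|S_{I'}|\lesssim|R_{I'}|$. This proves (13).

The two lower bounds imposed on $L$ are $\lesssim1$, and no constant above depends on $L$. A sufficiently large $A_n$ completes the induction. □

## 4 Construction of the objective function

We first bound the set of slopes at which (7) is within a factor 2 of equality.

**Proposition 3** *For every $\delta>0$ there is $C(n,\delta)$ with the following property. Let $(w,q)$ be admissible, let $g\ge0$ be measurable and satisfy (8), and let $U$ be a ball. Suppose that each $p$ in a set $P$ has $X(p)\in\operatorname{int}K$ and admits $y\in K$ such that*

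$$G(y,p)<2\|q(y)-Q(p)\|^2 \tag{18}$$

*and $S(z,4^{n+2}G(y,p))\subset U$ for all $z$ in the segment $(y,X(p)]$. Then*

$$|P|\le\delta|U|+C(n,\delta)\int_Ug.$$

*Proof* Set $\gamma=4^{-n-1}$, $\alpha=1-\gamma/28$ and $\varepsilon_k=\sqrt\gamma/(8k^2)$. For $p\in P$, put $x=X(p)$ and $\sigma_0=G(y,p)$. This number is positive by (7) and (18). Let $\sigma$ be the power of 2 in $[\sigma_0/\gamma,2\sigma_0/\gamma)$, and define

$$z_k=y+\tfrac78\alpha^k(x-y)\quad(k\ge0),\qquad h_k=z_{k-1}-z_k\quad(k\ge1).$$

On $[y,x]$ we have $G(\cdot,p)\le\sigma_0$. This segment contains $z_k+\alpha^{-k}h_k$ and $z_k\pm(4/\gamma)h_k$. By (6), every $p'\in S(z_k,\sigma)$ satisfies $(4/\gamma)|h_k^{\rm T}(p'-p)|\le2\sigma$. Hence $\|h_k\|_{(z_k,\sigma)}\le\gamma$.

Convexity gives $G(z_0,p)\le\sigma_0/8$. From (7), (18) and continuity of $q$,

$$\sum_{k\ge1}\|q(z_{k-1})-q(z_k)\|\ge\sqrt{\sigma_0/2}-\sqrt{\sigma_0/8}\ge\tfrac14\sqrt{\gamma\sigma}>\sum_{k\ge1}\varepsilon_k\sqrt\sigma.$$

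Thus, for some $k$, the site $I(p)=(z_k,\sigma)$ has type $(\varepsilon_k,\alpha^{-k},\gamma)$ with witness $p$. Choose one such $k$ for each $p$, and let $P_k$ be the resulting classes. By hypothesis and (11),

$$S(z_k,2\sigma)\subset U,\qquad\|X(p)-z_k\|_{I(p)}\ge\alpha^{-k}\varepsilon_k^2. \tag{19}$$

Suppose first that $k$ is so large that $\alpha^{-k}/2\ge(\varepsilon_k/2)^{-A_n}$. For $p\in P_k$, consider the sites $J=(z,\sigma)$ with $\|z-z_k\|_{I(p)}\le\varepsilon_k^2/36$. Normalization and Lemma 1(b) show that they have $\mu$-measure at least $c\varepsilon_k^{2n}$. By Lemmas 1 and 2 and (19), each has type $(\varepsilon_k/2,\alpha^{-k}/2,4^{-n})$ and satisfies

$$p\in S_J\subset U,\qquad\|X(p)-z\|_J\ge\alpha^{-k}\varepsilon_k^2/4.$$

For fixed $J$, Lemma 1(c) bounds the measure of such $p$ by $C\alpha^k\varepsilon_k^{-2}|S_J|$. Fubini's theorem and Proposition 2 give

$$|P_k|\le C\alpha^k\varepsilon_k^{-2n-2-A_n}|U|.$$

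These coefficients are summable. Choose $k_0=k_0(n,\delta)$ so that $\sum_{k>k_0}|P_k|\le\delta|U|$.

For the remaining sites $I(p)$, use the cores corresponding to $\varepsilon=\varepsilon_{k_0}$. The heights are bounded above, by (18). Proceeding in decreasing order of height, select at each height a maximal family of cores disjoint from each other and from those already selected. This family is countable.

Every remaining site has a core meeting a selected core $R_J$ of at least its height. By Lemma 3, its section lies in $S_J+(2/\eta)D_J$. By (10) and Lemma 4(a), this set has volume at most $C(n,\delta)\int_{R_J}g$. Since $p\in S_{I(p)}$, summing over the disjoint selected cores finishes the proof. □

*Proof of Theorem 1* The case $M=0$ is trivial. By translation and scaling, we may assume that $\mathcal X\subset\frac14\mathbb B$, $\|T\|\le1$, and (3) holds with $\rho=1$. We will prove (4) with coefficient 1 on the left and $\|p(x)\|\le C$.

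*Step 1: extension and smoothing.* We extend $(T,q)$ by Minty's argument [11]. Let $Z$ be the closed convex hull of its range, a compact set. Take finitely many data points $(x_i,T_i,q_i)$ and convex weights $a_i$, and let $(\bar T,\bar q)$ be the weighted mean. For any new point $x$,

$$\sum_ia_i\big[\|\bar q-q_i\|^2-(\bar T-T_i)^{\rm T}(x-x_i)\big]=\tfrac12\sum_{i,j}a_ia_j\big[\|q_i-q_j\|^2-(T_i-T_j)^{\rm T}(x_i-x_j)\big]\le0.$$

The minimax theorem and compactness give a value $(T(x),q(x))\in Z$ that preserves (3). Zorn's lemma extends the pair to $\Re^n$. The extension of $q$ is continuous, and that of $T$ is monotone, hence measurable. By Jensen's inequality, mollification preserves (3). We first treat a mollified pair, and subtract a constant so that $q(0)=0$.

Fix a smooth cutoff $\zeta$ with values in $[0,1]$, equal to 1 on $\frac14\mathbb B$ and supported in $\frac12\mathbb B$. Replace $q$ by $x\mapsto(x,\zeta(x)q(x))$, and replace $T$ by $2T+Cx$. The original map satisfies $\|q\|^2\le2$ on $\mathbb B$. For a suitable $C$, the new maps therefore satisfy, on $\mathbb B$,

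$$\|T\|\le C',\qquad\|\nabla q\,e\|^2\le e^{\rm T}\nabla T\,e,\qquad\|x-y\|^2\le\|q(x)-q(y)\|^2\le12, \tag{20}$$

with $C'$ depending only on $n$. Moreover,

$$\|q(x)-q(y)\|^2\le33\|x-y\|^2\qquad\text{if }\|x\|\ge3/4. \tag{21}$$

*Step 2: the largest candidate.* Let $\mathcal F$ be the family of nonpositive real functions on $K=\mathbb B$ that satisfy (5). It contains $a(\|x\|^2-1)$ for large $a$, because $q$ is Lipschitz. Its pointwise supremum $w$ belongs to $\mathcal F$. This function is strongly convex by (20). It is continuous up to the boundary, since it lies between $a(\|x\|^2-1)$ and zero. Thus $(w,q)$ is admissible, and $w<0$ in the interior.

We will use the following comparison twice. Suppose that $w\le\tilde w\le0$ and that each interior point $z$ with $\tilde w(z)>w(z)$ admits a vector $p_z$ such that

$$\tilde w(y)\ge\tilde w(z)+p_z^{\rm T}(y-z)+\|q(y)-q(z)\|^2\qquad\forall y\in\mathbb B. \tag{22}$$

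Then $\tilde w$ satisfies (5), and hence $\tilde w=w$.

*Step 3: every interior slope is nearly tight.* We claim that if $x=X(p)$ is interior, then (18) holds for some $y$. Suppose instead that

$$G(y,p)\ge2\|q(y)-q(x)\|^2\qquad\forall y\in\mathbb B. \tag{23}$$

The matrix $J=\nabla q(x)$ satisfies $\|Je\|\ge\|e\|$. Choose a ball $O\subset\operatorname{int}\mathbb B$, with center $x$ and radius $r$, on which

$$\tfrac78\|J(y-y')\|^2\le\|q(y)-q(y')\|^2\le\tfrac32\|J(y-y')\|^2.$$

For small $t>0$, put

$$\varphi(y)=w(x)+p^{\rm T}(y-x)+t+\tfrac32\|J(y-x)\|^2.$$

Let $\tilde w=\max\{w,\varphi\}$ on $O$ and $\tilde w=w$ elsewhere. By (23), $\tilde w(z)>w(z)$ implies $\|z-x\|\le2\sqrt t$. In particular, $\tilde w\le0$ for small $t$.

At such a point $z$, take $p_z=\nabla\varphi(z)$. Inequality (22) holds for $y\in O$ by the choice of $O$. For $y\notin O$, (20) and (23) give

$$w(y)\ge w(x)+p^{\rm T}(y-x)+\|q(y)-q(x)\|^2+r^2.$$

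The right side of (22) converges uniformly to this expression without $r^2$ as $t\downarrow0$. So (22) holds for small $t$. Since $\tilde w(x)>w(x)$, this contradicts Step 2.

*Step 4: a bound on the depth.* Put $\Lambda=-\min w$, and suppose that $\Lambda\ge24\cdot4^{n+2}$. The function $3\Lambda(\|x\|^2-1)$ lies below $w$ on $\frac34\mathbb B$. At all other points it satisfies (22), by (21). Step 2, applied to its maximum with $w$, gives

$$w(x)\ge3\Lambda(\|x\|^2-1)\ge-6\Lambda(1-\|x\|). \tag{24}$$

Let $\|p\|\le\Lambda/8$ and $G(z,p)\le24$. Since $u(p)\ge\Lambda-\|p\|$, we have $w(z)\le-\Lambda/2$. By (24), $\|z\|\le11/12$. As $-\Lambda\le w\le0$, it follows that

$$S(z,\Lambda)\subset U:=24\Lambda\,\mathbb B.$$

In particular, $X(p)$ is interior. Step 3 provides $y$ satisfying (18), and (20) gives $G(\cdot,p)\le24$ on $[y,X(p)]$. Proposition 3 therefore applies with $P=(\Lambda/8)\mathbb B$.

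Let $E$ be the symmetric part of $\nabla T$, which is positive semidefinite by (20). Choose

$$g(p)=\operatorname{tr}\big(E(X(p))H(p)\big)=\operatorname{div}(T\circ X)(p).$$

Then $g\ge0$, and (8) holds because

$$\|\nabla Q\,e\|^2\le e^{\rm T}HEHe\le g\,e^{\rm T}He.$$

The divergence theorem for the bounded Lipschitz field $T\circ X$ gives $\int_Ug\le C|U|/\Lambda$. With $\delta=192^{-n}/2$, Proposition 3 yields

$$192^{-n}\le\tfrac12\,192^{-n}+C/\Lambda.$$

Thus $\Lambda$ is bounded by a constant depending only on $n$.

Finally, let the mollification radius tend to zero. The convex functions $w$ satisfy $-C\le w\le0$ on $\mathbb B$. A subsequence converges uniformly on $\frac14\mathbb B$, where their subgradients are uniformly bounded. For each $x\in\mathcal X$, choose a limit point $p(x)$ of these subgradients. Since $\zeta=1$ on $\mathcal X$, passing to the limit in (7) gives (4) for the original map. Proposition 1(b) completes the proof. □

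## 5 A lower bound

If $\Pi$ is the gradient of a $\rho$-strongly convex function, its value function gives (4), after subtraction of a linear function, with no increase in $M$. For general games an increase is unavoidable. The examples below use general concave profits, as allowed in Sect. 2; we do not require the Cournot form of [9].

**Theorem 2** *For every $n\ge1$ and $0<\Lambda<2n$, there are $\kappa,\rho>0$ and a game with $n+1$ players, each choosing one real variable, with the following properties.*

(a) *The only constraints are $q_\nu\le\kappa x_\nu$ for $\nu\le n$, where $x\in\mathcal X=\mathbb B$.*

(b) *The map $\Pi$ is Lipschitz and $\rho$-strongly monotone on $\Re^{n+1}$.*

(c) *The shadow prices lie in a ball of radius 1, but the equilibrium map is not $(\rho,\Lambda)$-optimal.*

*Consequently, $C_n\ge2n$.*

*Proof* We use localized oscillations, as in convex integration (see, e.g., [5]), followed by a nearly extremal function for Hardy's inequality.

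*Step 1: a matrix field close to rank one.* Consider smooth divergence-free fields $\psi$, compactly supported in $\operatorname{int}\mathbb B$, such that $E=\mathrm{Id}+\operatorname{sym}\nabla\psi$ is positive definite. Since $\operatorname{tr}E=n$, the supremum $s$ of the mean of $\|E\|_F^2$ over $\mathbb B$ is at most $n^2$. We claim that $s=n^2$. This is clear for $n=1$.

For $n\ge2$, let $d_1\ge d_2$ be the two largest eigenvalues of $E$. Then

$$n^2-\|E\|_F^2\le n^2d_1d_2.$$

Cover almost all of $\mathbb B$, up to an arbitrarily small volume, by finitely many small disjoint balls. We may assume that on each ball $E$ is at least half its value at the center. Freeze $d_1,d_2$ and orthonormal eigenvectors $e_1,e_2$ at that center. For a cutoff $0\le\zeta\le1$ supported in the ball, put

$$\chi(x)=\tfrac12\delta^2\sqrt{d_1d_2}\,\zeta(x)\cos(e_1^{\rm T}x/\delta).$$

Add the divergence-free field $(\partial_{e_2}\chi)e_1-(\partial_{e_1}\chi)e_2$ to $\psi$. The resulting change in $E$ is

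$$\tfrac14\sqrt{d_1d_2}\,\zeta\cos(e_1^{\rm T}x/\delta)\,(e_1e_2^{\rm T}+e_2e_1^{\rm T})+O(\delta).$$

For small $\delta$, positive definiteness is preserved. As $\delta\downarrow0$, the increase of $\int\|E\|_F^2$ tends to $\frac1{16}d_1d_2\int\zeta^2$. If $s<n^2$, summing over the balls allows us to increase any admissible mean by at least $(n^2-s)/(32n^2)$. This contradicts the definition of $s$.

The largest eigenvalue of $E$ is at least $\|E\|_F^2/n$, so its mean square can also be made arbitrarily close to $n^2$. Fix a small $\varepsilon>0$. We can therefore choose $\psi$, finitely many disjoint open balls $O_j\subset\mathbb B$, unit vectors $v_j$, numbers $a_j>0$, and cutoffs $0\le\zeta_j\le1$ supported in $O_j$, such that

$$E-a_jv_jv_j^{\rm T}\succ0\ \text{ on }\overline{O_j},\qquad\sum_ja_j^2\int\zeta_j^2\ge(n^2-\varepsilon)|\mathbb B|. \tag{25}$$

*Step 2: the game.* Sharpness of Hardy's inequality gives $\varphi\in C_c^\infty(0,1)$ with

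$$\int_0^1\varphi'^2=1,\qquad\int_0^1\frac{\varphi(t)^2}{t^2}\,dt\ge4-\varepsilon.$$

Extend $\varphi$ periodically, and let $\Phi$ be a periodic primitive of $\varphi'^2-1$. For a new small parameter $\delta$, set

$$z(x)=\delta\sum_j\sqrt{a_j}\,\zeta_j(x)\varphi(v_j^{\rm T}x/\delta),$$

$$T(x)=x+\psi(x)+\delta\sum_ja_j\zeta_j(x)^2\Phi(v_j^{\rm T}x/\delta)v_j.$$

By (25), there is $\kappa>0$ such that, for small $\delta$,

$$\operatorname{sym}\nabla T-\nabla z\nabla z^{\rm T}=E-\sum_ja_j\zeta_j^2v_jv_j^{\rm T}+O(\delta)\succeq\kappa^2\,\mathrm{Id}.$$

Integration along segments shows that $q(x)=(\kappa x,z(x))$ satisfies (3) with modulus 1. The map $T$ is injective and equals the identity outside $\mathbb B$, so $T(\mathbb B)\subset\mathbb B$.

Put $\rho=1-\varepsilon$. On $q(\mathbb B)$, define

$$\Pi(q(x))=\big((T(x)-2\cdot\mathbf 1)/\kappa,\ 0\big),$$

where $\mathbf 1$ is the vector of ones. On this set, $\Gamma=\Pi-\rho\,\mathrm{Id}$ is Lipschitz and strongly monotone. Hence $\mathrm{Id}-t\Gamma$ is nonexpansive for some $t>0$. Extending it by Kirszbraun's theorem gives an extension of $\Pi$ satisfying (b). Give player $\nu$ the profit

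$$\pi_\nu(q)=-\int_0^{q_\nu}\Pi_\nu(t,q_{-\nu})\,dt.$$

Conditions (1) hold at $q(x)$ with multipliers $\lambda_\nu=(2-T_\nu(x))/\kappa>0$. Thus $q(x)$ is the unique equilibrium. The shadow prices are $T(x)-2\cdot\mathbf 1$, which lie in a ball of radius 1.

*Step 3: the cost of a representation.* Suppose that $q$ is $(\rho,\Lambda)$-optimal, and let $w$ be the associated convex, $\Lambda$-Lipschitz value function. Consider a line parallel to $v_j$ and a period of the oscillation contained in $O_j$, parametrized by $[0,\delta]$. Since $z(0)=0$, inequality (4) gives, for almost all $t$,

$$\tfrac\rho2z(t)^2\le w(0)-w(t)+tw'(t)=\int_{(0,t)}s\,dw'(s).$$

Divide by $t^2$ and integrate. The mass of $w''$ on $(0,\delta)$ is at least

$$\tfrac\rho2\int_0^\delta\frac{z(t)^2}{t^2}\,dt\ge\tfrac\rho2(4-\varepsilon)a_j\int_0^\delta\zeta_j^2-O(\delta^2).$$

For small $\delta$, every period meeting the support of $\zeta_j$ lies in $O_j$. Sum over periods, integrate over lines, and use (25). With $\nabla^2w$ understood as a matrix-valued measure, we obtain

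$$\int_{\operatorname{int}\mathbb B}E:\nabla^2w\ge\tfrac\rho2(4-\varepsilon)(n^2-\varepsilon)|\mathbb B|-O(\delta).$$

On the other hand, $\int\operatorname{sym}\nabla\psi:\nabla^2w=\int w\,\Delta\operatorname{div}\psi=0$. The left side is therefore the mass of $\Delta w$ on $\operatorname{int}\mathbb B$. By the divergence theorem, this is at most $n\Lambda|\mathbb B|$. Choosing first $\varepsilon$ and then $\delta$ sufficiently small contradicts $\Lambda<2n$. □

## 6 Consequences for competitive capacity expansion

Throughout this section, $q$ is $(\rho,M)$-dominated with $M>0$. In particular, the results apply under the hypotheses of [9, Proposition 5], uniformly over the scenarios.

The first result extends the Hölder estimate to any number of unbiased revisions of the capacities.

**Corollary 1** *If $x_0,\dots,x_k$ is a martingale taking finitely many values in $\mathcal X$, then*

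$$\mathbb E\sum_{i=1}^k\|q(x_i)-q(x_{i-1})\|^2\le\frac{2C_nM}\rho\,\mathbb E\|x_k-x_0\|.$$

*Proof* Apply Theorem 1 and sum (4) along the martingale. The linear terms have mean zero. The remaining terms telescope, and $w$ is $C_nM$-Lipschitz on $\mathcal X$. □

*Remark 2* Summing (3) does not give a bound independent of $k$, even for $n=1$. Start at $x_0=1$, and at each step double the current value or replace it by zero, with equal probabilities. Let $T(0)=-1$ and $T(x)=1$ for $x>0$. The right sides of (3) then have expected sum $k$, whereas $\mathbb E|x_k-x_0|\le2$.

The second result concerns approximation of the second stage. The Hölder estimate gives accuracy $\varepsilon$ on a grid with $O(\varepsilon^{-2n})$ cells. Theorem 1 lets us use Dudley's method of polyhedral approximation [7] instead.

**Corollary 2** *Suppose that $\mathcal X\subset R\,\mathbb B$, where $R>0$. For every $\varepsilon>0$ there are at most*

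$$\Big(1+\varepsilon^{-1}\sqrt{8RC_nM/\rho}\Big)^n$$

*points $x_i\in\mathcal X$, with affine functions $l_i$, such that $\|q(x)-q(x_i)\|\le\varepsilon$ whenever $x\in\mathcal X$ and $l_i(x)=\max_jl_j(x)$.*

*Proof* Put $M'=C_nM$ and $\delta=\varepsilon\sqrt{2\rho/(RM')}$, and take $w$ and $p$ from (4). Choose a maximal $\delta$-separated subset of the points $x/R+p(x)/M'\in2\mathbb B$. It has at most $(1+4/\delta)^n$ elements. For the corresponding points $x_i$, set $l_i(x)=w(x_i)+p(x_i)^{\rm T}(x-x_i)$.

For each $x\in\mathcal X$, maximality and the inequality $a^{\rm T}b\le\|a+b\|^2/4$ give an index $j$ with

$$w(x)-l_j(x)\le(p(x)-p(x_j))^{\rm T}(x-x_j)\le RM'\delta^2/4=\rho\varepsilon^2/2.$$

The same upper bound holds for a maximizing index $i$, and (4) completes the proof. □

The regions in Corollary 2 are convex polyhedra. Their order $\varepsilon^{-n}$ is optimal, as the map $q(x)=x$ on a ball shows.

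The size of the best constant in Theorem 1 remains open. We have proved that it is finite and at least $2n$, but we do not know whether it grows linearly in $n$.
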